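# A short proof that the induction of minimal defeasible logic theories is NP-complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

Johnston and Governatori showed that it is NP-complete to decide whether a dataset is described by a propositional defeasible logic theory with at most a given number of rules. Their proof of hardness brings a minimal theory into a normal form. We give a shorter proof that leaves the theory untouched. When a graph is encoded as a dataset, the vertices refuted in one shortest derivation form a vertex cover, and there are no more of them than there are rules. The argument makes no case distinction on defeaters or priorities. It applies both to single-step theories, for which the original hardness proof was written, and to theories that chain rules through auxiliary variables.

*Keywords:* Defeasible Logic, Machine Learning, NP-Completeness

## 1 Introduction

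A rule-based system built from precedents is easier to audit when it has few rules. This led Johnston and Governatori (2003) to ask for the smallest defeasible logic theory that reproduces a given set of decided cases. Although inference in the logic takes linear time (Maher 2001), they found the decision version of this problem to be NP-complete (their Theorems 2 and 3), and so turned to a heuristic algorithm, HeRO.

The difficult half of such a result is to show that a small theory yields a small solution of the source problem. A theory may contain long rules, opposing rules, defeaters and priorities, and the original proof argues these away in turn. We avoid that work by examining a derivation instead. To refute a conclusion, a derivation needs at most one failed premise from each rule, and the refutation stands until one of the literals it refutes becomes a fact. Our proof of hardness consists of these two observations.

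The only result we take without proof is the NP-completeness of vertex cover.

## 2 Defeasible Logic

Consider the two rules $\Rightarrow adult$ and $adult, signed \Rightarrow bound$. With no facts available, we can refute $bound$ by first refuting $signed$. The same refutation works for every set of facts that contains neither literal. We now make this precise, in the version of the logic used by Johnston and Governatori (2003).

A *literal* $p$ is a propositional variable or its negation, and ${\sim}p$ is its complement. A *rule* is either a *defeasible rule* $Q \Rightarrow p$ or a *defeater* $Q \rightsquigarrow p$, with a finite set $Q$ of literals as its *premises* and a literal $p$ as its *conclusion*. A *theory* $T=(R,\succ)$ consists of a finite set of rules and a strict partial order on them. We write $R[p]$ for the rules with conclusion $p$, and $R_d[p]$ for the defeasible rules among them.

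A *derivation* from a set $F$ of literals, the *facts*, is a finite sequence of *positive lines* $+\partial p$ and *negative lines* $-\partial p$. At a given point in a derivation, a rule is

- *applicable* if $+\partial q$ has been written for each of its premises $q$, and
- *discarded* if $-\partial q$ has been written for at least one of its premises $q$.

Each line must satisfy the corresponding condition below.

> $(+\partial)$ The line $+\partial p$ may be appended if $p\in F$, or if both
> 1. some rule in $R_d[p]$ is applicable, and
> 2. for each $s\in R[{\sim}p]$, either $s$ is discarded or some applicable $t\in R_d[p]$ has $t\succ s$.

> $(-\partial)$ The line $-\partial p$ may be appended if $p\notin F$ and either
> 1. every rule in $R_d[p]$ is discarded, or
> 2. some $s\in R[{\sim}p]$ is applicable and every $t\in R_d[p]$ with $t\succ s$ is discarded.

We write $T,F\vdash \pm\partial p$ if some derivation from $F$ contains that line. As abbreviations, $T,F\vdash p$ means $T,F\vdash+\partial p$, and $T,F\vdash\ ?a$ means that both $-\partial a$ and $-\partial\neg a$ are derivable. A theory is *single-step* if no premise of a rule is the conclusion of a rule.[^1]

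Once either condition holds, it continues to hold as lines are added. In particular, two derivations from $F$ can be concatenated. We need one standard property, known as coherence (Billington 1993), and include its proof for completeness.

**Lemma 1** *For no $T$, $F$ and $p$ do we have both $T,F\vdash+\partial p$ and $T,F\vdash-\partial p$.*

**Proof.** Otherwise, by concatenation, one derivation contains such a pair. Consider the point just before the first pair $+\partial p,-\partial p$ is completed. Both conditions hold there for $p$, so $p\notin F$, and no rule is yet both applicable and discarded. Clause 1 of $(+\partial)$ therefore excludes clause 1 of $(-\partial)$, and clause 2 of $(-\partial)$ supplies an applicable $s\in R[{\sim}p]$. By clause 2 of $(+\partial)$, some applicable $t\in R_d[p]$ has $t\succ s$. By the choice of $s$, this $t$ is also discarded, a contradiction. □

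## 3 Complexity of the Induction Problem

A *dataset* $D$ is a finite set of *records* $(F,c)$. Here $F$ is a finite set of literals, and $c$ is one of $a$, $\neg a$ and $?a$, for a variable $a$ common to all records. Datasets are taken to be *consistent*, meaning that records with the same facts have the same conclusion. A theory $T$ *describes* $D$ if $T,F\vdash c$ for every $(F,c)\in D$. The *Describing Theory Problem* is the following.

**Input** A dataset $D$ and a positive integer $k\le |D|$.

**Problem** Does some theory with at most $k$ rules describe $D$?

We transform from the vertex cover problem, which is NP-complete (Karp 1972).

**Input** A graph $(V,E)$, whose edges are two-element subsets of $V$, and a positive integer $k$.

**Problem** Does some set $C\subseteq V$ with $|C|\le k$ meet every edge?

**Theorem 1** *The Describing Theory Problem is NP-hard, whether all theories or only single-step theories are allowed.*

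**Proof.** Given $(V,E)$ and $k$, we may assume $k\le|E|+1$, since a cover of size at most $|E|$ always exists. Regard the vertices as propositional variables, take a new variable $a$, and form in polynomial time the dataset

$$D=\{(\emptyset,\,?a)\}\cup\{(e,a)\mid e\in E\}.$$

It is consistent and $k\le |D|$. We keep the same bound $k$.

*A cover gives a theory.* For a cover $C$, take the $|C|$ rules $\{v\}\Rightarrow a$ with $v\in C$, and no priorities. This theory is single-step. From $\emptyset$, we derive $-\partial v$ for each $v\in C$, and then $-\partial a$ and $-\partial\neg a$. From an edge $e$, we derive $+\partial v$ for some $v\in e\cap C$, and then $+\partial a$. So the theory describes $D$.

*A theory gives a cover.* Let $T=(R,\succ)$ be any theory that describes $D$. Take a shortest derivation $P$ from $\emptyset$ that ends in $-\partial a$, and put

$$C=\{v\in V\mid -\partial v \text{ is a line of } P\}.$$

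- We have $|C|\le|R|$. Each line $-\partial v$ with $v\in C$ is the first line of $P$ to discard some rule. If it were not, deleting it would not change which rules are applicable or discarded at any point, and we would have a shorter derivation. Each rule has at most one such first line.

- The set $C$ meets every edge $e$. Adding the facts in $e$ can invalidate only lines $-\partial v$ with $v\in e$. So if $e\cap C=\emptyset$, then $P$ is also a derivation from $e$, and $T,e\vdash-\partial a$. But the record $(e,a)$ gives $T,e\vdash+\partial a$, contrary to Lemma 1. □

For membership in NP, we only have to make sure that a theory has no need of a large number of auxiliary variables.

**Theorem 2** *The Describing Theory Problem is NP-complete, whether all theories or only single-step theories are allowed.*

**Proof.** By Theorem 1, it suffices to give a nondeterministic polynomial-time algorithm.

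1. Guess a theory of the allowed kind, with at most $k$ rules, over the variables of $D$ and $k$ further variables.
2. For each record, guess a sequence of distinct lines over these variables.
3. Accept if each sequence is a derivation from the facts of its record and contains the line or lines that the record requires.

Since $k\le|D|$, the guesses have polynomial size, and they can be checked line by line. Acceptance implies that the guessed theory describes $D$.

Conversely, suppose a theory $T$ with at most $k$ rules describes $D$, and fix a suitable derivation for each record. Delete the rules that never become applicable in these derivations. The derivations remain valid, because every rule whose existence is demanded by $(+\partial)$ or $(-\partial)$ is applicable. Each remaining premise has a positive line, so it is a fact in $D$ or the conclusion of a rule of $T$. The remaining theory thus uses at most $k$ variables outside $D$, and is single-step if $T$ was. Repeated lines, and lines about variables occurring neither in this theory nor in $D$, affect no rule and can be dropped. After renaming the variables outside $D$, we have an accepting guess. □

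## 4 Comparison with Other Approaches

The closest work is the proof of Johnston and Governatori (2003), and we know of no earlier simplification of it. They transform from hitting set. We retain their encoding of each set as a record, their extra record with no facts, and their use of one-premise rules in the easy direction.

They label the extra record $\neg a$, and recover a hitting set from a minimal theory in four steps:

1. The rule $\emptyset\Rightarrow\neg a$ must be present.
2. Defeaters and further rules for $\neg a$ can be eliminated, leaving rules for $a$ that override this default.
3. Each of these rules can be shrunk to a single premise.
4. Those premises form a hitting set, whose size is one less than the number of rules.

In our proof, the label $?a$ removes the default rule, the priorities and the shift in the bound. The two observations about $P$ then replace all four steps. They also give more, since the first step relies on single-step inference. With chaining, $\neg a$ can be obtained from the rules $\emptyset\Rightarrow b$ and $\{b\}\Rightarrow\neg a$.

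Their proof of membership in NP guesses a theory over the variables of $D$ and calls the inference algorithm of Maher (2001). Guessing the derivations makes that algorithm unnecessary, and Theorem 2 also accounts for auxiliary variables.

Similar datasets are familiar in learning theory. Haussler (1988) used set cover to show that shortest consistent conjunctions are hard to find. Ordyniak and Szeider (2021) used hitting set, with one all-zero example, for decision trees. The underlying principle is standard: the features consulted on one example must separate it from every example with a different label. Our contribution is to apply this principle to the negative lines of a shortest derivation, and to bound their number by the number of rules.

## 5 Future Work

Our transformation preserves the optimum exactly, but it gives no upper bound on how well a smallest theory can be approximated for general datasets. It would be useful to identify classes of datasets on which a greedy method such as HeRO has a provable guarantee.

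## 6 Conclusions

The NP-hardness of the Describing Theory Problem needs no structural analysis of minimal theories. On the dataset of a graph, one shortest refutation exhibits a vertex cover with at most one vertex per rule. Together with a direct check of derivations, this gives NP-completeness for both single-step and unrestricted propositional theories.

[^1]: Conditions $(+\partial)$ and $(-\partial)$ are the general inference rules of Johnston and Governatori. In a single-step theory, they allow a rule to be discarded exactly when some premise $q$ has $q\notin F$, which is the test used in their proofs. Their displayed single-step shortcut prints ${\sim}q\in F$ instead. We read this as a misprint, since under that test no theory describes $\{(\emptyset,\neg a),(\{v\},a)\}$, contrary to their Theorem 1.
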